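# A Short Proof of the Oracle Property of the One-step Group SCAD Estimator in a Functional Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Zhou, Wang and Wang (2013) states that their spline estimator of a coefficient function vanishes on the null region and is asymptotically normal elsewhere. We give a shorter proof. One deterministic inequality identifies the estimator with the oracle least squares fit, so no convergence rate for the penalized estimator is needed. We assume Gaussian errors, $L_1$-bounded curves, a lower eigenvalue bound, suitable tuning rates, and a working null region that covers the true one with boundedly many intervals, none much shorter than the knot spacing. Two tacit premises of the original proof become explicit assumptions: a uniform bound on the spline approximation error and, for normality only, independence of the knots and the errors. The original bias rate also requires either a cross-product bound used in that proof or the absence of false null intervals.

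*Key words and phrases:* B-spline, functional linear regression, group SCAD, null region, oracle property.

## 1. Introduction

We revisit Theorem 2 of Zhou, Wang and Wang (2013), hereafter ZWW, for the model
$$Y_i=\int_0^T X_i(t)\beta(t)\,dt+e_i,\qquad i=1,\dots,n,$$
with null region $\mathcal T=\{t:\beta(t)=0\}$. The curves $X_i$ are treated as fixed and may change with $n$.

James, Wang and Zhu (2009) approached such regions through $l_1$ methods, and Lin, Cao, Wang and Wang (2015) through a functional SCAD penalty. ZWW first locate $\mathcal T$ with the Dantzig selector of Candès and Tao (2007). They then refit with a group SCAD penalty (Fan and Li (2001); Wang, Chen and Li (2007)) in the one-step form of Zou and Li (2008).

The original proof begins with the rate of the least squares starting value. It derives a preliminary rate for the penalized estimator, by contradiction on the null block and by a second argument on the other block. It then compares three terms in a derivative of the objective, and ends with a Taylor expansion.

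The closest earlier alternative is Theorem 1 of Fan, Xue and Zou (2014). It identifies a one-step estimator with the oracle estimator when the starting value is accurate and the score at the oracle is small. We borrow that strategy. The further simplification is that, for a least squares start, an accurate starting value already forces a small score (Lemma 2). Sparsity then follows from the least squares rate, without an upper eigenvalue bound and even for knots chosen from the same data. For knots independent of the errors, the limit law is that of a linear form in Gaussian variables.

Our comparison is with the supplement of ZWW, which contains their proof and invokes their conditions $A_1$–$A_8$ without restating them. Section 3 matches our conditions to the facts used there. Section 5 shows that two requirements for the limit without bias correction cannot simply be deleted.

## 2. Algorithm for the Two Stages

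All B-splines have fixed order $h+1$, simple interior knots, and boundary knots of multiplicity $h+1$. They are nonnegative and sum to one, and each is supported on at most $h+1$ knot intervals. A coefficient is *associated* with a set if its B-spline is not identically zero there. We write $k_0=k_{0,n}$ and $k=k_{1,n}$, where $k<k_0$ and $k\to\infty$. The letter $C$ denotes constants free of $n$.

**Initial Estimate of the Null Region.**

IE.1 Form the basis $B_0(t)$ on $k_0+1$ equally spaced knots, and the matrix $Z_0$ with rows $\int X_iB_0^T$. The Dantzig selector $\tilde b_0$ minimizes $\|b\|_1$ subject to $\|Z_0^T(Y-Z_0b)\|_\infty\le\tau_n$.

IE.2 Select each closed knot interval whose associated coefficients all satisfy $|\tilde b_{0,l}|\le d_n$. The union of these intervals is the working region $\hat{\mathcal T}$, with connected components $[a_j,c_j]$, $j=1,\dots,J$.

**Placing the New Knots.**

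PK.1 Make each $[a_j,c_j]$ a single knot interval. Spread $k+1$ knots evenly over the rest of $[0,T]$, by a rule depending only on $\hat{\mathcal T}$, so that the other knot intervals have length at most $C/k$.

PK.2 Let $B(t)$ be the resulting basis, of dimension $p=k+O(J+1)$, and let $Z$ have rows $\int X_iB^T$. Let $N$ index the coefficients associated with $\hat{\mathcal T}$, and $S$ the others. Thus $|N|\le(h+1)J$, and $B_S(t)=0$ on $\hat{\mathcal T}$.

**One-step Group SCAD Fit.**

GS.1 Compute the least squares estimate $\tilde b=(Z^TZ)^{-1}Z^TY$.

GS.2 Set $\hat\beta(t)=B^T(t)\hat b$, where $\hat b$ minimizes
$$Q_n(b)=\|Y-Zb\|_2^2+n\,p'_{\lambda_n}(\|\tilde b_N\|_1)\|b_N\|_1+n\,p'_{\lambda_n}(\|\tilde b_S\|_1)\|b_S\|_1 .$$

The SCAD derivative $p'_\lambda(x)$ equals $\lambda$ for $x\le\lambda$ and vanishes for $x\ge\gamma\lambda$, where $\gamma>2$ is fixed. As in the original proof, $\lambda_n$ is a given sequence and the working region is not tuned further. The *oracle fit* $b^o$ is defined by
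$$b^o_N=0,\qquad b^o_S=(Z_S^TZ_S)^{-1}Z_S^TY .$$

## 3. Oracle Property

In the following conditions, the constants $M$, $J_0$, $\kappa>0$ and the sequences $\rho_n$, $\eta_n$ are nonrandom. Statements about $\hat{\mathcal T}$, $B$ and $Z$ need hold only with probability tending to 1.

- **C1.** $\beta$ has a bounded $r$th derivative, where $3\le r\le h+1$. The set $\mathcal T\neq[0,T]$ is a finite union of intervals of positive length.
- **C2.** $\int_0^T|X_i(t)|\,dt\le M$ for all $i$, and $e=(e_1,\dots,e_n)^T\sim N(0,I_n)$.
- **C3.** The smallest eigenvalue of $Z^TZ$ is at least $\kappa n/k$.
- **C4.** $\mathcal T\subseteq\hat{\mathcal T}\subseteq\{|\beta|\le\rho_n\}$. Also, $J\le J_0$ and $c_j-a_j\ge\kappa/k$ for all $j$.
- **C5.** There is a vector $b_1$ with $\sup_t|\beta(t)-B^T(t)b_1|\le\eta_n$.
- **C6.** $\lambda_n\to0$, $\ \rho_n+n^{-1/2}k+k^{1/2}\eta_n=o(\lambda_n)$, and $\log k_0=O(k)$.

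One further condition is used only for the bias.

- **C7.** Either (a) every $[a_j,c_j]$ meets $\mathcal T$, or (b) $\|Z_S^TZ_N\|^2\le Cn/k$ in spectral norm.

The first stage supplies the inclusions in C4. The next result corresponds to Theorem 1(iii) of ZWW. Fix $b_0$ with $\sup_t|\beta(t)-B_0^T(t)b_0|\le Ck_0^{-r}$. Such a vector exists under C1 because the initial knots are equally spaced (de Boor (2001, Chapter XII)).

**THEOREM 1.** *Assume C1, $k_0^{-r}=o(d_n)$ and $\|\tilde b_0-b_0\|_\infty=o_p(d_n)$. Then, with probability tending to 1,*
$$\mathcal T\subseteq\hat{\mathcal T}\subseteq\{|\beta|\le2d_n\}.$$
*The assumption on $\tilde b_0$ holds under C2 if the smallest eigenvalue of $Z_0^TZ_0$ is at least $\kappa n/k_0$ and $n^{-1/2}k_0+k_0^{1/2-r}+n^{-1}k_0^{3/2}\tau_n=o(d_n)$.*

Put $u_i=\int X_i(\beta-B^Tb_1)$, so that $Y=Zb_1+u+e$. We use the same estimation bias, approximation error and variance as ZWW, who follow Huang (1998):
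$$\mathcal B_n(t)=B_S^T(t)(Z_S^TZ_S)^{-1}Z_S^T(u+Z_Nb_{1N}),\qquad \mathcal W_n(t)=B^T(t)b_1-\beta(t),$$
$$\sigma_n^2(t)=B_S^T(t)\{(k/n)Z_S^TZ_S\}^{-1}B_S(t).$$

**THEOREM 2.** *Let $\hat{\mathcal T}$ be a union of initial knot intervals, obtained from IE.2 or otherwise, and assume C1–C6.*

*(i) With probability tending to 1, $\hat b=b^o$, and hence $\hat\beta(t)=0$ for all $t\in\mathcal T$.*

*(ii) Fix $t\notin\mathcal T$. If $\hat{\mathcal T}$ is independent of $e$ and $\sigma_n^2(t)$ converges in probability to a constant $\sigma^2(t)$, then*
$$(n/k)^{1/2}\{\hat\beta(t)-\beta(t)-\mathcal B_n(t)-\mathcal W_n(t)\}\xrightarrow{D}N\{0,\sigma^2(t)\}.$$
*Here $\mathcal W_n(t)=O_p(\eta_n)$ and, under C7, $(n/k)^{1/2}\mathcal B_n(t)=O_p(n^{1/2}\eta_n+\rho_n)$.*

*(iii) If, in addition to the assumptions in (ii), C7 holds and $n\eta_n^2\to0$, then*
$$(n/k)^{1/2}\{\hat\beta(t)-\beta(t)\}\xrightarrow{D}N\{0,\sigma^2(t)\}.$$

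**Recovering the Original Statement.** The proof of ZWW works with $\rho_n=k_0^{2-r}$ and $\eta_n=Ck^{-r}$. It uses
$$\lambda_n\to0,\qquad k_0^{2-r}=o(\lambda_n),\qquad k^{-r}+n^{-1/2}k=O(k_0^{2-r}).$$
It also takes the noise to dominate the approximation error in the least squares rate, which in terms of these bounds reads $k^{1/2-r}=O(n^{-1/2}k)$. These relations imply C6.

They also give $k^2\le k^{r-1}=O(n^{1/2})$, so $\rho_n\le k^{2-r}=O(n^{1/2}k^{-r})$. Part (ii) therefore yields the original rates
$$(n/k)^{1/2}\mathcal B_n(t)=O_p(n^{1/2}k^{-r}),\qquad (n/k)^{1/2}\mathcal W_n(t)=O_p(n^{1/2}k^{-r-1/2}),$$
and the rate condition in (iii) becomes the original $n^{-1}k^{2r}\to\infty$.

The supplement draws C3 and C7(b) from its $A_8$, and takes $|N|$ to be bounded. The length requirement in C4 is our reading of its assertion that the knots are evenly spaced where $\beta$ is small. That requirement is automatic if $k_0=O(k)$ or if C7(a) holds. Finally, the supplement treats $Z^Te$ as Gaussian, that is, it treats the knots as independent of the errors. We remove this premise from (i) but retain it in (ii) and (iii). It holds when the first stage uses a separate sample.

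## 4. Proofs

Since the B-splines are nonnegative and sum to one, C2 and C5 give, for every vector $v$,
$$\|Zv\|_2\le Mn^{1/2}\|v\|_\infty,\qquad \|u\|_2\le Mn^{1/2}\eta_n. \tag{1}$$
We use two deterministic lemmas. The first is a standard local bound, valid for either basis.

**LEMMA 1.** *Let the support of $B_l$ have length $L$, and let $I$ be a subinterval, of length $|I|>0$, of a knot interval in that support. Then, for every $b$,*
$$|b_l|\le C(L/|I|)^h\max_{t\in I}|B^T(t)b|,$$
*where $C$ depends only on $h$.*

**Proof of Lemma 1:** Let $s=B^Tb$, let $x$ be the midpoint of $I$, and let $\xi_0\le\dots\le\xi_{h+1}$ be the knots of $B_l$. The formula of de Boor and Fix (1973) states that
$$b_l=\sum_{m=0}^h\frac{(h-m)!}{h!}\,s^{(m)}(x)\,E_m(\xi_1-x,\dots,\xi_h-x),$$
where $E_m$ is the $m$th elementary symmetric polynomial. Here $|E_m|\le CL^m$. On $I$, $s$ is a polynomial of degree at most $h$, so equivalence of norms and scaling give $|s^{(m)}(x)|\le C|I|^{-m}\max_I|s|$. The bound follows because $L\ge|I|$. □

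**LEMMA 2.** *Suppose that C2 holds, $Z$ has full column rank, and*
$$\|\tilde b_N\|_1\le\lambda_n/(1+2M^2),\qquad \|\tilde b_S\|_1\ge\gamma\lambda_n .$$
*Then $b^o$ is the unique minimizer of $Q_n$.*

**Proof of Lemma 2:** The two SCAD weights are $\lambda_n$ and $0$. For every $b$,
$$\|Y-Zb\|_2^2=\|Y-Z\tilde b\|_2^2+\|Z(\tilde b-b)\|_2^2 .$$
The oracle fits at least as well as the vector obtained from $\tilde b$ by setting its $N$ block to zero. Hence
$$\|Z(\tilde b-b^o)\|_2\le\|Z_N\tilde b_N\|_2 .$$
Expand $Q_n$ about $b^o$, using the normal equations $Z_S^T(Y-Zb^o)=0$ and $Z_N^TY=Z_N^TZ\tilde b$. By the Cauchy–Schwarz inequality and (1),
$$\begin{aligned}
Q_n(b)-Q_n(b^o)&=\|Z(b-b^o)\|_2^2-2(Z_Nb_N)^TZ(\tilde b-b^o)+n\lambda_n\|b_N\|_1\\
&\ge\|Z(b-b^o)\|_2^2+n\,(\lambda_n-2M^2\|\tilde b_N\|_1)\,\|b_N\|_1 .
\end{aligned}$$
The right side is positive unless $b=b^o$. □

**Proof of the least squares rate:** Assume C2–C6, and let $P$ be the orthogonal projection onto the column space of $Z$. For a fixed working region, $\|Pe\|_2^2$ is chi-squared with at most $p\le Ck$ degrees of freedom, so $E\exp(\|Pe\|_2^2/4)\le2^{Ck}$. At most $(k_0+2)^{2J_0}$ regions have $J\le J_0$. However the region is selected, a union bound gives
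$$\Pr(\|Pe\|_2^2>x,\ J\le J_0)\le(k_0+2)^{2J_0}\,2^{Ck}\exp(-x/4).$$
Thus $\|Pe\|_2=O_p(k^{1/2})$. Since $Z(\tilde b-b_1)=P(e+u)$, C3 and (1) yield
$$\|\tilde b-b_1\|_2\le\Big(\frac{k}{\kappa n}\Big)^{1/2}(\|Pe\|_2+\|u\|_2)=O_p(n^{-1/2}k+k^{1/2}\eta_n). \tag{2}$$
□

**Proof of Theorem 1:** At each point of $\mathcal T$, $\beta$ and its first $r-1$ derivatives vanish. On an initial knot interval that meets $\mathcal T$, both $\beta$ and $B_0^Tb_0$ are therefore $O(k_0^{-r})$. By Lemma 1, so are the associated coefficients of $b_0$. With probability tending to 1, all these intervals are selected. On the other hand, uniformly over the selected intervals,
$$|\beta|\le d_n+\|\tilde b_0-b_0\|_\infty+Ck_0^{-r}=d_n\{1+o_p(1)\}.$$

For the last assertion, let $\bar b_0$ be the least squares estimate based on $Z_0$. The argument for (2), now with fixed knots, gives $\|\bar b_0-b_0\|_2=O_p(n^{-1/2}k_0+k_0^{1/2-r})$. Also,
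$$Z_0^TZ_0(\bar b_0-\tilde b_0)=Z_0^T(Y-Z_0\tilde b_0),$$
so the constraint in IE.1 gives $\|\bar b_0-\tilde b_0\|_2\le Cn^{-1}k_0^{3/2}\tau_n$. □

**Proof of Theorem 2:** We work on the event where C3–C5 hold. Fix $t\notin\mathcal T$. As $\rho_n\to0$, a fixed neighborhood of $t$ is eventually disjoint from $\hat{\mathcal T}$. The knot spacing there tends to zero, so $B_N(t)=0$ for large $n$.

For $l\in N$, apply Lemma 1 with $I$ the longest $[a_j,c_j]$ in the support of $B_l$. By PK.1 and C4, $L/|I|$ is bounded, and $|B^Tb_1|\le\rho_n+\eta_n$ on $I$. As $|N|$ is bounded,
$$\|b_{1N}\|_1\le C(\rho_n+\eta_n). \tag{3}$$
By (2), (3) and C6,
$$\|\tilde b_N\|_1=o_p(\lambda_n),\qquad \|\tilde b_S\|_1\ge|B^T(t)\tilde b|=|\beta(t)|+o_p(1).$$
Because $\beta(t)\neq0$ and $\lambda_n\to0$, Lemma 2 applies with probability tending to 1. This establishes (i).

Next, put $w=Z_S(Z_S^TZ_S)^{-1}B_S(t)$, with $w=0$ if the inverse does not exist. By C3 and $\|B_S(t)\|_2\le1$,
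$$(n/k)\|w\|_2^2=\sigma_n^2(t)\le1/\kappa. \tag{4}$$
When $\hat b=b^o$, we have $\hat\beta(t)=w^TY$. Substituting $Y=Z_Sb_{1S}+Z_Nb_{1N}+u+e$ gives the identity
$$\hat\beta(t)-\beta(t)=w^Te+\mathcal B_n(t)+\mathcal W_n(t).$$
The vector $w$ depends on the data only through $\hat{\mathcal T}$. Under independence, the conditional law of $(n/k)^{1/2}w^Te$ given $\hat{\mathcal T}$ is exactly $N\{0,\sigma_n^2(t)\}$. The limit in (ii) follows, and C5 gives $|\mathcal W_n(t)|\le\eta_n$.

It remains to bound $\mathcal B_n(t)=w^Tu+w^TZ_Nb_{1N}$. By (1) and (4),
$$(n/k)^{1/2}|w^Tu|\le Cn^{1/2}\eta_n .$$

Under C7(a), each $[a_j,c_j]$ contains a whole interval of $\mathcal T$. That interval has fixed length, and $|B^Tb_1|\le\eta_n$ on it. Taking it as $I$ in Lemma 1 gives $\|b_{1N}\|_\infty\le C\eta_n$. By (1) and (4), $w^TZ_Nb_{1N}$ then obeys the same bound as $w^Tu$.

Under C7(b), C3 and (3) give instead
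$$(n/k)^{1/2}|w^TZ_Nb_{1N}|\le(n/k)^{1/2}\frac{k}{\kappa n}\|Z_S^TZ_N\|\,\|b_{1N}\|_2\le C(\rho_n+\eta_n).$$
This establishes (ii). If $n\eta_n^2\to0$, then $\mathcal B_n(t)$ and $\mathcal W_n(t)$ are both $o_p\{(k/n)^{1/2}\}$, which gives (iii). □

## 5. Performance with an Oversized Working Region

The proofs above do not use this section, which examines C5 and C7. The new knots leave long intervals, so the usual approximation rate $k^{-r}$ is not automatic.

We use the dual functions of de Boor (1976). For any knot sequence there are functions $\psi_l$, supported in the support of $B_l$, such that $\int\psi_lB_m=\delta_{lm}$ and $\int|\psi_l|\le C$, where $C$ depends only on $h$.

**PROPOSITION 1.** *Under C1 and C4, condition C5 holds with $\eta_n=C(k^{-r}+\rho_n)$.*

**Proof of Proposition 1:** Take $b_{1,l}=\int\psi_l\beta$. For a knot interval $I$, let $I^+$ be the union of the supports of its associated B-splines. The construction reproduces every polynomial $q$ of degree at most $h$, so
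$$\max_I|\beta-B^Tb_1|\le C\max_{I^+}|\beta-q|. \tag{5}$$
If $I^+$ contains no $[a_j,c_j]$, its length is $O(1/k)$, and a Taylor polynomial gives the bound $Ck^{-r}$.

Otherwise take $q=0$. Each point of $I^+$ lies in $\hat{\mathcal T}$, where $|\beta|\le\rho_n$, or within $C/k$ of an endpoint $x$ of some $[a_j,c_j]$. The Taylor polynomial of $\beta$ of degree $r-1$ at $x$ is $O(\rho_n+k^{-r})$ on the adjacent piece of $[a_j,c_j]$ of length $\kappa/k$. By equivalence of norms, it has the same order within distance $C/k$ of $x$, and hence so does $\beta$. □

Thus $\eta_n=O(k^{-r})$ whenever $\rho_n=O(k^{-r})$. An example is the union of the initial knot intervals that meet $\mathcal T$, which also satisfies C7(a).

For the thresholded region, Theorem 1 gives only $\rho_n=2d_n$. Parts (i) and (ii) then apply with $\eta_n=C(k^{-r}+d_n)$, subject to their other conditions. We do not claim that thresholding yields the bound $\eta_n=O(k^{-r})$ used by ZWW. The next example shows that locating $\mathcal T$ to their accuracy does not by itself imply (iii), even with two-sided eigenvalue bounds.

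**PROPOSITION 2.** *Let $T=1$, $r=3$ and $\beta(t)=(t-1/2)_+^4$. Take $k_0$ even, $k\asymp k_0\asymp n^{2/9}$ and $\lambda_n=n^{-1/9}$. Let $x_n$ be an initial knot with $\rho_n=\beta(x_n)\asymp n^{-1/4}$, so that $\rho_n=o(k_0^{2-r})$. Let the working region be either*
$$R_1=[0,x_n]\qquad\text{or}\qquad R_2=[0,1/2]\cup[x_n-1/k_0,\,x_n].$$
*In each case there are curves satisfying C2 such that the eigenvalues of $(k/n)Z^TZ$ are bounded away from zero and infinity, $\sigma_n^2(1)\to1$, and*
$$(n/k)^{1/2}\{\hat\beta(1)-\beta(1)\}\to\infty\quad\text{in probability.}$$

**Proof of Proposition 2:** Divide the sample into $p$ groups whose sizes $n_l$ differ by at most one. The last B-spline has $B_p(1)=1$, and $p\in S$ for large $n$. Let $\phi$ be a probability density on $\hat{\mathcal T}\cap\{\beta\ge\rho_n/2\}$. Set $X_i=\psi_l$ in group $l<p$, and $X_i=\psi_p+\phi$ in group $p$. These curves are bounded in $L_1$.

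The vector $v=\int\phi B$ is supported on $N$ and has $\|v\|_1=1$. Let $F$ be the $p\times p$ matrix with last row $v^T$ and other rows zero. Then
$$Z^TZ=(I_p+F)^T\operatorname{diag}(n_l)(I_p+F),\qquad F^2=0,\qquad\|F\|\le1 .$$
Both $I_p+F$ and its inverse $I_p-F$ have norm at most 2, which gives the eigenvalue bounds. The columns of $Z_S$ are group indicators, so $\sigma_n^2(1)=n/(kn_p)\to1$.

In terms of the vector $\bar Y$ of group means,
$$\tilde b_N=\bar Y_N,\qquad \tilde b_p=\bar Y_p-v^T\bar Y,\qquad b^o_p=\bar Y_p .$$
For $l\in N$, we have $\beta\le C(\rho_n+k^{-4})$ on the support of $B_l$. Hence $\|\bar Y_N\|_1=O_p\{\rho_n+k^{-4}+(k/n)^{1/2}\}=o_p(\lambda_n)$. By (5) on the last knot interval,
$$\bar Y_p=\beta(1)+\int\phi\beta+O(k^{-3})+O_p\{(k/n)^{1/2}\}.$$
Thus $\tilde b_p\to\beta(1)>0$ in probability, and Lemma 2 gives $\hat\beta(1)=\bar Y_p$ with probability tending to 1. Finally, $\int\phi\beta\ge\rho_n/2\asymp n^{-1/4}$, whereas $(k/n)^{1/2}\asymp n^{-7/18}$ and $k^{-3}\asymp n^{-2/3}$. □

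For $R_1$, conditions C1–C7 hold with $\eta_n=C\rho_n$, and $n^{-1}k^{2r}\to\infty$. This last rate therefore cannot replace $n\eta_n^2\to0$ in (iii) without the approximation premise.

For $R_2$, the proof of Proposition 1, with the short component treated as an ordinary knot interval, gives $\eta_n=O(k^{-3})$. Every assumption of (iii) other than C7 then holds, so C7 cannot be deleted either.
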